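\documentclass[10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\round}{\mathrm{Round}}
\newcommand{\cost}{\mathrm{Cost}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mop}{\mathbin{\mathtt{op_m}}}
\newcommand{\iop}{\mathbin{\mathrm{op}}}
\newcommand{\eps}{\varepsilon}

\title{A Matrix Multiplication Barrier to the Exact Propagation of Floating-Point Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic range analysis pushes input distributions through a floating-point program one operation at a time, usually by modelling rounding as independent noise. Here we ask what it costs to compute the true distribution instead. We take two independent operands in $[1,2)$, given by arbitrary tables of probabilities, and count the operations of an arithmetic circuit. For addition one fast convolution suffices. For multiplication and division we show that the cost is governed by the exponent $\omega$ of matrix multiplication. With $N=2^p$ floating-point numbers in $[1,2)$, at least $N^{(3+\omega)/5-o(1)}$ operations are necessary and $N^{3/2+o(1)}$ are sufficient, so an exact analysis of near-linear cost would prove $\omega=2$. For operands confined to $L\leq N^{1/3}$ consecutive floating-point numbers our bounds match, and the worst-case cost is $L^{\omega/2+o(1)}$. In the same range we determine the price of accuracy: if results within $\theta$ ulp of a tie may be rounded either way, the cost is $L^{1+o(1)}\min(\sqrt L,1/\theta)^{\omega-2}$.
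\end{abstract}

\section{Introduction}

In IEEE arithmetic \cite{ieee} the machine version of an operation $\iop\in\{+,-,\times,\div\}$ is $x\mop y=\round(x\iop y)$. If $x$ and $y$ are independent random floating-point numbers with mass functions $f$ and $g$, the result therefore has the mass function
\begin{align}
h(z)=\sum_{x\mop y=z}f(x)g(y).\label{eq:exact}
\end{align}
Applying \eqref{eq:exact} at every node gives the output distribution of any term without repeated variables. The obstacle is the cost. With a $p$-bit mantissa there are $N=2^p$ numbers for each sign and exponent, and thus $N^2$ products in \eqref{eq:exact} even when both operands lie in $[1,2)$.

Dahlqvist, Salvia and Constantinides \cite{dsc} analyse such terms with the model
\begin{align}
x\mop y=(x\iop y)(1+\delta),\qquad \delta\sim dist.\label{eq:model}
\end{align}
They derive a formula for the density of $dist$ which can be evaluated in one pass over the floating-point numbers, and they use it for range analysis at low precision. The formula is exact for the rounding of a continuous variable. The operands of $\mop$ are discrete, however, and $\delta$ is a function of them, so the analysis as a whole only approximates \eqref{eq:exact}. For the single division studied in \cite{dsc}, the model predicts overflow with probability $0.0775\%$, against $0.0642\%$ in simulation.

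This leads to a question about the best possible improvement of the method: \textit{Can the analysis be made exact at a cost which stays close to linear in the number of floating-point numbers?} In real arithmetic nothing would stand in the way. The distribution of a sum is a convolution, and after taking logarithms so is the distribution of a product or a quotient.

In this paper we show that rounding breaks this symmetry, unless matrices can be multiplied in essentially quadratic time. The table of a floating-point multiplication, or division, contains matrix products: two evaluations of \eqref{eq:exact} on $[1,2)$ are enough to multiply $N^{3/5-o(1)}$ unrelated pairs of matrices of order $\Theta(N^{1/5})$. It follows that arithmetic circuits for \eqref{eq:exact} need $N^{(3+\omega)/5-o(1)}$ operations, where $\omega$ is the exponent of matrix multiplication. We also prove a converse for operands confined to $L\leq N^{1/3}$ consecutive floating-point numbers. There \eqref{eq:exact} reduces to matrix products, and its exponent is exactly $\omega/2$. For such operands the answer to the question is yes \emph{if and only if} $\omega=2$.

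\emph{Related works: }
The approach of \cite{dsc} was made rigorous and extended to repeated variables in \cite{paf}. Sound probabilistic error bounds are also computed in \cite{lohar} and, through concentration inequalities, in \cite{tao}, while \cite{cad} evaluates probabilistic programs exactly over the reals. We know of no earlier lower bound for \eqref{eq:exact} beyond the size of the input, and of no published subquadratic algorithm for multiplication or division.

Technically, the closest results concern convolutions in which a pair contributes only if two labels are equal, or are in the right order. The dominance and equality versions are equivalent \cite{labib} and can be solved in time $\tilde O(L^{3/2})$; see \cite{lpv} for this family of problems. A reduction of Indyk, recorded in \cite{clifford}, embeds a product of matrices of order $\sqrt L$ in such a problem by using the inner index as the label, and our lower bound starts from this idea. In those problems the labels are part of the input. Here they are fractional parts fixed once and for all by the number format, and only the weights $f,g$ can be chosen. The lower bound has to work around this rigidity, and the upper bound exploits it to get below the exponent $3/2$. We also borrow the indexing of matrices by three sets from \cite{cu}, the use of progression-free sets from \cite{cw}, and Ruzsa's covering argument \cite{tv}. Our $N^{3/2+o(1)}$ bound adapts the logarithmic binning with error correction by which Hirsch, Kessler and Mendlovic count primes \cite{hkm}.

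\section{The cost of propagating a distribution}

In this section we define exact and approximate propagation, state the results, and collect the facts on which the proofs rely.

\subsection{Exact and approximate propagation}

Let $\F$ be the binary floating-point numbers with a $p$-bit mantissa and unbounded exponent, and let $\round$ round to nearest with ties to even. The elements of $\F$ in $[1,2)$ are the numbers $a/N$ with $N\leq a<2N$, and we call the integer $a$ the \emph{significand}. A \emph{window} is a set of $L$ consecutive significands, where $2\leq L\leq N$.

Given an operation and two windows $I,J$, a \emph{propagation} is a bilinear map $(f,g)\mapsto h$ of the form
\[
h(z)=\sum_{a\in I,\,b\in J}\pi(z\mid a,b)f(a)g(b),
\]
where each $\pi(\cdot\mid a,b)$ is a probability distribution on $\F$. Write $v=(a/N)\iop(b/N)$. The propagation has \emph{tolerance} $\theta\in[0,\frac12]$ if $\pi(\cdot\mid a,b)$ is always the point mass at $\round(v)$, with one exception: when
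\[
\left|v-\tfrac{z+z'}{2}\right|<\theta\,(z'-z)
\]
for consecutive $z<z'$ in $\F$, it may be any distribution on $\{z,z'\}$. Tolerance $0$ is the exact map \eqref{eq:exact}, and tolerance $\frac12$ permits any faithful rounding.

We count the gates of arithmetic circuits using $+,-,\times,\div$ and real constants. Let $\cost(p,L,\theta)$ be the least $C$ such that, for every two windows of length $L$, some propagation of tolerance $\theta$ has a circuit with at most $C$ gates. The circuit may depend on the windows, and the work of constructing it is not counted. We allow arbitrary real tables $f,g$. By homogeneity, a circuit for probability vectors extends to these with $O(L)$ further gates.

For $+$ and $-$ the exact cost is $O(L\log L)$: a fast convolution gives the distribution of $a\pm b$, and we merge the values with the same rounding. \emph{From now on the operation is $\times$ or $\div$, and every statement holds for both.}

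\subsection{Lower and upper bounds}

Recall that $\omega$ is the infimum of the $\tau$ such that $n\times n$ matrices can be multiplied in $O(n^\tau)$ operations. We read $1/0$ as $\infty$. Implied constants are absolute, except that they may depend on $\eps$ or $\tau$.

\begin{theorem}\label{thm:lower}
For $2\leq L\leq N$ and $0\leq\theta\leq\frac12$,
\[
\cost(p,L,\theta)\geq \frac{L}{e^{O(\sqrt{\log L})}}\,\min\!\left(\sqrt L,\,N^{1/5},\,\tfrac1\theta\right)^{\omega-2}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
For the same $L,\theta$ and every $\eps>0$,
\[
\cost(p,L,\theta)=O\!\left(L^{1+\eps}\min\!\left(\sqrt L,\tfrac1\theta\right)^{\omega-2}+\frac{L^4}{N}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:full}
We have $\cost(p,N,\theta)=O(\frac N\theta\log\frac N\theta)$ for $0<\theta\leq\frac12$, and $\cost(p,N,0)=O(N^{3/2}\sqrt p)$.
\end{theorem}

If $L\leq N^{1/3}$ then $\sqrt L\leq N^{1/5}$ and $L^4/N\leq L$, so the first two theorems match.

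\begin{corollary}\label{cor:tight}
As $L\to\infty$, uniformly in $N\geq L^3$ and in $\theta$,
\[
\cost(p,L,\theta)=L^{1+o(1)}\min\!\left(\sqrt L,\tfrac1\theta\right)^{\omega-2}.
\]
In particular, exact propagation costs $L^{\omega/2+o(1)}$ in this range.
\end{corollary}

\subsection{Tools}\label{subsec:tools}

Suppose that $v\in[2^e,2^{e+1})$ and put $\Phi(a,b)=2^{-e}Nv$. Then $\round(v)=2^ek/N$, where $k$ is the integer nearest to $\Phi(a,b)$, so that $k=\floor{\Phi+\frac12}$ away from ties. According to the operation and to $e$, the function $\Phi$ is one of
\[
\frac{ab}{N},\qquad\frac{ab}{2N},\qquad\frac{Na}{b},\qquad\frac{2Na}{b}.
\]
On $[N,2N]^2$ all four satisfy
\begin{align}
\tfrac14\leq|\Phi_a|,|\Phi_b|\leq4,\label{eq:slopes}
\end{align}
as well as $\Phi_{aa}=0$, $|\Phi_{ab}|\leq2/N$ and $|\Phi_{bb}|\leq8/N$. Hence, within distance $D$ of a point in each coordinate,
\begin{align}
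|\Phi-\text{tangent plane at that point}|\leq 6D^2/N.\label{eq:taylor}
\end{align}

The \emph{rank} of a bilinear map is the least number of products (linear form in $f$)$\,\cdot\,$(linear form in $g$) whose span contains all its outputs. We use four classical facts. The first three are in \cite[Ch.~7, 14, 15]{bcs} and the last is from \cite{behrend}.

\noindent\textbf{Fact 1} (Strassen). A bilinear map computed with $C$ gates has rank at most $2C$.

\noindent\textbf{Fact 2} (Sch\"onhage). The map which multiplies $s$ independent pairs of $n\times n$ matrices has rank at least $sn^\omega$.

\noindent\textbf{Fact 3} (Baur--Strassen). If a rational function is computed with $C$ gates, its gradient can be computed with $O(C)$ gates.

\noindent\textbf{Fact 4} (Behrend). The set $\{0,\dots,T-1\}$ has a subset of size at least $Te^{-O(\sqrt{\log T})}$ in which $m'+m''=2m$ implies $m'=m''=m$.

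\section{Matrix products inside a rounded operation}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. We first find one matrix product in the rounding of an affine function with sufficiently irrational slopes. We then place many copies of this construction on tangent planes of $\Phi$. We write $[x]$ for a nearest integer to $x$ and $\nrm{x}=|x-[x]|$.

\subsection{One matrix product}

Let $n\geq2$ and $M\geq100$ be integers and put $H=nM$. We call $(\alpha,\beta)$, with $\frac14\leq|\alpha|,|\beta|\leq4$, \emph{generic} if the following conditions hold.

\noindent\textbf{Condition 1.} No integer $0<d<H$ has both $\nrm{\alpha d}\leq20/M$ and $\nrm{\alpha d/\beta}\leq20/M$.

\noindent\textbf{Condition 2.} No integer $0<q<M$ has $\nrm{\beta q}\leq1/H$.

\begin{lemma}\label{lem:gadget}
Let $(\alpha,\beta)$ be generic and $\gamma\in\R$, and let $r,s,s',t$ range over $1,\dots,n$. There are integers $i_{rs},j^\pm_{st}$ of absolute value at most $18H$, pairwise distinct integers $k_{rt}$, and integers $k^\pm,e^\pm_{ss'}$ such that for all $|\zeta|\leq2/M$
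\begin{align}
\floor{\alpha i_{rs}+\beta j^\pm_{s't}+\gamma+\zeta}=k^\pm+k_{rt}+e^\pm_{ss'},\label{eq:gadget}
\end{align}
where $e^+_{ss}=0$, $e^-_{ss}=-1$, and $e^+_{ss'}=e^-_{ss'}$ for $s\neq s'$.
\end{lemma}

\begin{proof}
For any real $\phi$, some $n$ of the $H$ fractional parts of $0,\phi,\dots,(H-1)\phi$ lie in one half-open interval of length $1/M$. Subtracting the smallest multiplier gives $n$ distinct integers $d\in[0,H)$ with $\nrm{\phi d}<1/M$. We call them $w_r$ for $\phi=\alpha$, $x_s$ for $\phi=\alpha/\beta$, and $y_t$ for $\phi=\beta$. Put $x_s'=[\alpha x_s/\beta]$, so that $|x_s'|\leq16H$ and $|\alpha x_s-\beta x_s'|<4/M$.

Next we choose two offsets, one on each side of a rounding boundary. Let $q$ be the least positive integer with $\nrm{\beta q}\leq1/H$. We have $q\leq H$ by Dirichlet's theorem and $q\geq M$ by Condition~2, and by minimality $[\beta q]$ is coprime to $q$. For $0\leq d<q$ the number $\beta d$ is within $1/H$ of $d[\beta q]/q$, which runs through all multiples of $1/q$ modulo $1$. Since $\frac1{2q}+\frac1H\leq\frac1M$, there are integers $d^\pm\in[0,H)$ and $k^\pm$ with
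\[
\left|\gamma+\beta d^\pm-\left(k^\pm\pm\tfrac9M\right)\right|\leq\tfrac1M.
\]
We define
\begin{gather*}
i_{rs}=w_r+x_s,\qquad j^\pm_{st}=y_t-x'_s+d^\pm,\\
k_{rt}=[\alpha w_r]+[\beta y_t].
\end{gather*}
The argument of the floor in \eqref{eq:gadget} is the sum of $\alpha(x_s-x_{s'})$ and of the five terms $\gamma+\beta d^\pm$, $\alpha w_r$, $\beta y_t$, $\alpha x_{s'}-\beta x'_{s'}$ and $\zeta$. Together these five differ from $k^\pm+k_{rt}\pm9/M$ by less than $(1+1+1+4+2)/M$. The argument is therefore
\[
k^\pm+k_{rt}+\alpha(x_s-x_{s'})\pm\nu\qquad\text{with }0<\nu<18/M.
\]
For $s=s'$ this gives \eqref{eq:gadget}. For $s\neq s'$ the integer $d=|x_s-x_{s'}|$ has $\nrm{\alpha d/\beta}<2/M$, so Condition~1 forces $\nrm{\alpha d}>20/M$. Then \eqref{eq:gadget} holds with $e^\pm_{ss'}=\floor{\alpha(x_s-x_{s'})}$.

Finally suppose that $k_{rt}=k_{r't'}$, and put $d=w_r-w_{r'}$ and $d'=y_{t'}-y_t$. Then $\alpha d$ and $\beta d'$ are within $2/M$ of the same integer, so $\nrm{\alpha d}<2/M$ and $|\alpha d/\beta-d'|<16/M$. Condition~1 gives $d=0$, and then $d'=0$.
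\end{proof}

To use the lemma, put $D=20H$ and assume that
\begin{align}
6D^2/N\leq1/M\qquad\text{and}\qquad\theta\leq1/M.\label{eq:small}
\end{align}
Let $(a_*,b_*)$ be a real point at which the gradient $(\alpha,\beta)$ of $\Phi$ is generic. Suppose that all pairs of integers within $D$ of it in each coordinate belong to $I\times J$ and give a result $v\in[1,2)$. With $A=\floor{a_*}$ and $B=\floor{b_*}$, write the tangent plane of $\Phi+\frac12$ at $(a_*,b_*)$, evaluated at $(A+i,B+j)$, as $\alpha i+\beta j+\gamma$.

By \eqref{eq:taylor}, curvature uses at most half of the allowance for $\zeta$ in Lemma~\ref{lem:gadget}. The other half shows that $\Phi(A+i_{rs},B+j^\pm_{s't})$ is at least $1/M$ away from a tie. Every propagation of tolerance $\theta$ thus sends this pair to the significand given by \eqref{eq:gadget}.

Given $n\times n$ matrices $U$ and $V$, let $f$ put weight $U_{rs}$ on $A+i_{rs}$, and let $g^\pm$ put weight $V_{st}$ on $B+j^\pm_{st}$, adding weights if positions coincide. Let $h^\pm(k)$ be the resulting weight of $k/N$. Then
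\begin{align}
(UV)_{rt}=\sum_{k\geq k^++k_{rt}}h^+(k)\;-\sum_{k\geq k^-+k_{rt}}h^-(k).\label{eq:recover}
\end{align}
Indeed, a monomial $U_{r's}V_{s't'}$ with $s\neq s'$ occurs in both sums or in neither. A monomial with $s=s'$ occurs in the first sum when $k_{r't'}\geq k_{rt}$ and in the second when $k_{r't'}>k_{rt}$, so it survives exactly when $(r',t')=(r,t)$. Each entry of $UV$ is thus a difference of two tails of output distributions.

\subsection{Many matrix products}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mu$ be the minimum in the statement and let $K\geq100$ be an integer constant, to be fixed below. Put $n=\floor{c\mu}$ and $M=Kn$, so that $D=20Kn^2$. We take the constant $c=c(K)>0$ so small that \eqref{eq:small} holds and $10^4D\leq L$ whenever $n\geq1$.

Since $\sum_zh(z)=\sum f\sum g$, a circuit must read all $2L$ inputs, and so has at least $L$ gates. This settles the case $n<K$, in which $\mu$ is bounded. Assume that $n\geq K$.

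\emph{Placing the blocks.} Let $T=\floor{L/(10^4D)}$ and $\rho=1+20D/N$. Choose $(a_0,b_0)$ uniformly in $[1.4N,1.5N]\times[1.1N,1.2N]$, and for $0\leq m<T$ define the centres
\[
a_m=\rho^ma_0,\qquad b_m=\begin{cases}\rho^mb_0&\text{for }\times\\ \rho^{-m}b_0&\text{for }\div.\end{cases}
\]
As $\rho^T\leq1+L/(400N)$, every number within $D$ of some $a_m$ is within $L/100$ of $a_0$, and likewise for $b$. The integers among these numbers therefore fit in two windows $I,J$. All results which they produce lie in $[1.14,1.83]$, so $\Phi$ is $ab/N$ or $Na/b$.

\emph{Most centres are generic.} Fix $m$. The point $(x,y)=(a_m,b_m)/N$ is uniform on a rectangle of area at least $1/100$ in $[1,2]^2$. The gradient $(\alpha,\beta)$ is $(y,x)$ for $\times$ and $(1/y,-x/y^2)$ for $\div$. In both cases the maps sending $(x,y)$ to $(\alpha,\beta)$ and to $(\alpha,\alpha/\beta)$ are injective, with Jacobian at least $1/16$ in absolute value. These two pairs thus have bounded densities, supported in $[-16,16]^2$.

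For a nonzero integer $d$, the set of $\phi\in[-16,16]$ with $\nrm{\phi d}\leq\eta$ has measure at most $64\eta$. By the union bound, Condition~1 fails with probability $O(H/M^2)=O(1/K)$, and Condition~2 with probability $O(M/H)=O(1/K)$. We fix $K$ so that the total is at most $\frac12$. For some $(a_0,b_0)$, at least half of the indices in the set of Fact~4 then have a generic centre. Calling the set of these indices $S$, we have
\[
|S|\geq Ln^{-2}e^{-O(\sqrt{\log L})}.
\]

\emph{The blocks do not interfere.} We encode a separate pair of matrices at each centre with $m\in S$, and add up the tables $f$, the tables $g^+$ and the tables $g^-$. By construction
\[
\Phi(a_{m'},b_{m''})=\rho^{m'+m''}\Phi(a_0,b_0).
\]
By \eqref{eq:slopes}, a first operand from block $m'$ and a second operand from block $m''$ give a significand within $8D+1\leq9D$ of this value. The values for different sums $m'+m''$ are at least $20D$ apart. The significands within $9D$ of $\rho^{2m}\Phi(a_0,b_0)$ therefore receive weight only when $m'+m''=2m$, that is, when $m'=m''=m$. Restricting the sums in \eqref{eq:recover} to these significands recovers the $m$th matrix product.

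Two copies of the propagation, composed with linear maps, thus compute $|S|$ independent matrix products. If the propagation has a circuit with $C$ gates, Facts~1 and~2 give $4C\geq|S|n^\omega$, which is the required bound.
\end{proof}

\section{Two algorithms for propagation}

We turn to the upper bounds. The first algorithm works with tangent planes of $\Phi$ and uses fast matrix multiplication. The second works with logarithms and uses only the FFT.

\subsection{Short windows}

The core of the first algorithm is the following result on rounded affine functions. Its proof is given in the Appendix.

\begin{lemma}\label{lem:plane}
Let $\ell(i,j)=\alpha i+\beta j+\gamma$ with $\frac14\leq|\alpha|,|\beta|\leq4$, and let $\tau>\omega$. For an integer-valued function $\kappa$ on $\{0,\dots,L-1\}^2$, consider the map $h(k)=\sum_{\kappa(i,j)=k}f_ig_j$.
\begin{enumerate}
\item[(i)] For $\kappa=\floor{\ell}$ it has a circuit of size $O(L^{\tau/2}\log^3L)$.
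\item[(ii)] Given $\frac1{2L}\leq\vartheta\leq1$, it has one of size $O(L\vartheta^{2-\tau}\log^3L)$ for some $\kappa$ with $\floor{\ell}\leq\kappa\leq\floor{\ell+\vartheta}$.
\end{enumerate}
\end{lemma}

To deal with curvature we cut the grid into rectangles, as is done for polygons in \cite{fpl}.

\begin{lemma}\label{lem:cut}
Let $\psi(i,j)$ be a nonzero polynomial of degree at most $2$. A grid with sides at most $L$ can be partitioned into rectangles, each of which is a single point or has $\psi$ of constant nonzero sign, using $O(L/s)$ rectangles with sides at most $s$ for each power of two $s<2L$.
\end{lemma}

\begin{proof}
Start from one enclosing dyadic square, and quarter every square of side greater than $1$ which meets the zero set of $\psi$. This set is a union of $O(1)$ points and monotone arcs, so it meets $O(L/s)$ dyadic squares of side $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
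As $\omega<3$, we may assume that $\omega/2+\eps\leq3/2$. We use Lemma~\ref{lem:plane} with $\tau=\omega+\eps$. Let $\mathcal B(L)$ be the expression inside the $O$ of the theorem. Since $\mathcal B(s)/s^{1+\eps}$ is nondecreasing, the sum of $(L/s)\mathcal B(s)$ over the powers of two $s<2L$ is $O(\mathcal B(L))$. We may therefore cut along $ab=2N^2$ for $\times$, or $a=b$ for $\div$, and assume that a single function $\Phi$ applies on a rectangle with sides at most $L$.

Write the operands as $A+i$ and $B+j$, let $\ell$ be the tangent plane of $\Phi+\frac12$ at $(A,B)$, and put $\eta=7L^2/N$. Then $|\Phi+\frac12-\ell|<\eta$. If $\eta>\frac12$, summing over all pairs costs $O(L^2)=O(L^4/N)$. So let $\eta\leq\frac12$.

\emph{Exact propagation.} Let $\Sigma$ be the set of integer triples $(i,j,k)$ with $(i,j)$ in the rectangle and
\[
\ell(i,j)-\eta<k\leq\ell(i,j)+\eta.
\]
A pair $(i,j)$ occurs in at most one triple. If it occurs in none, its rounded significand is $\floor{\ell-\eta}=\floor{\ell+\eta}$. If it occurs with $k$, the significand is $k=\floor{\ell+\eta}$ when $\Phi+\frac12>k$, and $k-1=\floor{\ell-\eta}$ when $\Phi+\frac12<k$. There are three cases.
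\begin{enumerate}
\item $\Sigma$ lies in no plane. Its convex hull has volume at most $2\eta L^2$ and can be triangulated into at least $|\Sigma|-3$ lattice tetrahedra, each of volume at least $\frac16$. Hence $|\Sigma|=O(1+L^4/N)$. We apply Lemma~\ref{lem:plane}(i) to $\ell+\eta$, and correct each pair of $\Sigma$ with $O(1)$ gates.
\item $\Sigma$ lies in a plane parallel to the $k$-axis. Its pairs are then collinear, so $|\Sigma|\leq L$, and we proceed as in the first case.
\item $\Sigma$ lies in a plane $k=\lambda(i,j)$. Let $\psi$ be $\Phi+\frac12-\lambda$, multiplied by $B+j$ in the case of division. This is a polynomial of degree at most $2$. It is nonzero, because it has a term in $ij$ for $\times$ and does not vanish on the line $j=-B$ for $\div$. We apply Lemma~\ref{lem:cut}. The significand is $\floor{\ell+\eta}$ throughout a rectangle with $\psi>0$, and $\floor{\ell-\eta}$ throughout one with $\psi<0$. Single points are treated directly. By Lemma~\ref{lem:plane}(i) the total cost is $O(\sum_s(L/s)s^{\omega/2+\eps})=O(L^{\omega/2+\eps})$.
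\end{enumerate}
The exact cost is thus $O(L^{\omega/2+\eps}+L^4/N)$.

\emph{Using the tolerance.} The exact cost is $O(\mathcal B(L))$ if $\theta\leq L^{-1/2}$. The same is true if $L^{-1/2}<\theta<2\eta$, since then $L^4/N>L^{3/2}/14$. In the remaining case we apply Lemma~\ref{lem:plane}(ii) with $\vartheta=\theta/2$, at cost $O(L^{1+\eps}\theta^{2-\omega})$. As $\eta\leq\theta/2$, each pair is sent to $\floor{\Phi+\frac12+\zeta}$ for some $|\zeta|<\theta$. This is a propagation of tolerance $\theta$.
\end{proof}

\subsection{The whole interval $[1,2)$}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Let $Q=N\ceil{8/\theta}$ and $\lambda(a)=\floor{Q\ln(a/N)}$. One convolution of length $O(Q)$ gives the distribution of
\[
\tilde v=\exp\big((\lambda(a)\pm\lambda(b))/Q\big),
\]
with $+$ for multiplication and $-$ for division. Merging values gives the distribution of $\round(\tilde v)$.

We have $|\ln(\tilde v/v)|<2/Q$. If $\round(\tilde v)\neq\round(v)$, the midpoint $m$ of some consecutive $z<z'$ lies between $v$ and $\tilde v$, possibly at an end. Both numbers are then within $4m/Q<\theta(z'-z)$ of $m$, because $m<2N(z'-z)$. So $\round(\tilde v)\in\{z,z'\}$ and the tolerance is $\theta$. This proves the first bound.

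For the second we take $\theta\leq\frac14$ and correct the misrounded pairs one at a time. Such a pair has $|\Phi-k-\frac12|<\theta$ for an integer $N\leq k<2N$. Clearing denominators gives
\[
xb\equiv r\pmod N,\qquad |r|<4\theta N,
\]
where $x<4N$ is $2a$, $a$ or $2k+1$ according to $\Phi$, and $r$ is the remainder left in the inequality. For each $\Phi$, the triple $(x,b,r)$ determines the pair.

By sorting $x$ according to the power of two dividing it, one finds that the congruence has $(e+1)N/2$ solutions $(x,b)$ modulo $N$ when $2^e$ exactly divides $r\neq0$, and $(p+2)N/2$ when $r=0$. Summing over $r$ gives $O(\theta N^2+pN)$ pairs. The choice $\theta=\sqrt{p/N}$, admissible for $p\geq7$, makes both costs $O(N^{3/2}\sqrt p)$.
\end{proof}

\section{Consequences for range analysis}

For operands ranging over all of $[1,2)$, Theorems~\ref{thm:lower} and~\ref{thm:full} give
\begin{align}
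N^{(3+\omega)/5-o(1)}\leq\cost(p,N,0)\leq N^{3/2+o(1)}.\label{eq:gap}
\end{align}
The lower bound is unconditional, but it is superlinear only if $\omega>2$. An exact replacement for \eqref{eq:model} which handled arbitrary tables in $N^{1+o(1)}$ operations would prove $\omega=2$. Any exponent below $21/20$ would already improve the bound $\omega\leq9/4$ of the recent preprint \cite{openai}. In the other direction, that bound and Corollary~\ref{cor:tight} give exact propagation in $L^{9/8+o(1)}$ operations when $L\leq N^{1/3}$.

Approximation helps only up to a point. By Theorem~\ref{thm:full}, any fixed positive tolerance is available at cost $O(N\log N)$. A cost of $N^{1+o(1)}\log^{O(1)}(1/\theta)$ would again imply $\omega=2$, as one sees by taking $\theta=N^{-1/5}$ in Theorem~\ref{thm:lower}.

A range analysis often needs a single probability rather than a whole distribution. For a term with two operations, this already meets the same barrier.

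\begin{corollary}
Let $\mathtt x,\mathtt y,\mathtt z$ be independent variables in $\F\cap[1,2)$, given by arbitrary tables. Every circuit for the exact probability of the test $\mathtt{x*y-z<0}$ has at least $N^{(3+\omega)/5-o(1)}$ gates. The same holds for $\mathtt{x/y-z<0}$.
\end{corollary}

\begin{proof}
Rounding preserves signs, so if $w$ is the table of $\mathtt z$, the probability is $\sum_zw(z)\sum_{z'<z}h(z')$. By Fact~3, its partial derivatives with respect to $w$ cost only a constant factor more. Their consecutive differences give $h(z)$ for all $z\in[1.1,1.9]$ once $N$ is large. These are the only outputs used in the proof of Theorem~\ref{thm:lower}.
\end{proof}

\textbf{Remark:} We have not closed the gap in \eqref{eq:gap}. The lower bounds also concern methods which accept arbitrary tables, and they do not exclude faster methods for a fixed family of smooth densities.

\appendix

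\section*{Derivation of the bound for rounded affine functions}

We prove Lemma~\ref{lem:plane}. Write
\[
\alpha i+\gamma=m_i+\sigma_i,\qquad \beta j=m_j'-\sigma_j',
\]
with $m_i,m'_j\in\Z$ and $\sigma_i,\sigma'_j\in[0,1)$. Then $\floor{\ell(i,j)}$ is $m_i+m_j'-1$ if $\sigma_i<\sigma_j'$, and $m_i+m'_j$ otherwise.

When $\sigma_i<\sigma'_j$, exactly one half-open dyadic interval $c\subseteq[0,1)$ has $\sigma_i$ in its left half $c^-$ and $\sigma'_j$ in its right half $c^+$. Otherwise none has. With an indeterminate $\xi$, put
\[
P_c=\sum_{\sigma_i\in c^-}f_i\xi^{m_i},\qquad Q_c=\sum_{\sigma'_j\in c^+}g_j\xi^{m_j'},
\]
and let $P,Q$ be the same sums over all $i$ and all $j$. For $\kappa=\floor\ell$ we get
\begin{align}
\sum_kh(k)\xi^k=PQ+(\xi^{-1}-1)\sum_\Delta Z_\Delta,\label{eq:levels}
\end{align}
where $\Delta$ runs through $1,\frac12,\frac14,\dots$ and $Z_\Delta=\sum_{|c|=\Delta}P_cQ_c$. The product $PQ$ costs $O(L\log L)$. We will show that each $Z_\Delta$ costs
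\begin{align}
O\!\left(L\min(\sqrt L,1/\Delta)^{\tau-2}+L\log^2L\right),\label{eq:level}
\end{align}
and then that $O(\log L)$ values of $\Delta$ suffice.

\smallskip
\noindent\textbf{Step 1: the supports.} Fix $\Delta$. Let $\mathcal C$ be the set of intervals of length $\Delta$ for which the sums $P_c$ and $Q_c$ are both nonempty. We may assume $\mathcal C\neq\emptyset$. Define the Bohr sets
\begin{align*}
W_r&=\{d\in\Z: |d|\leq5rL,\ \mathrm{dist}(d,\alpha\Z)\leq r\Delta\},\\
Y_r&=\{d\in\Z: |d|\leq5rL,\ \mathrm{dist}(d,\beta\Z)\leq r\Delta\},
\end{align*}
and $V_r=W_r\cap Y_r$. They are symmetric, contain $0$, and satisfy $W_r+W_{r'}\subseteq W_{r+r'}$, and likewise for $Y$ and $V$.

Cut the range of $d\in W_4$ into eight equal parts, and do the same for its signed distance to $\alpha\Z$. Two elements of one cell differ by an element of $W_1$, so $|W_4|\leq64|W_1|$. In the same way $|Y_4|\leq64|Y_1|$ and $|V_4|\leq512|V_1|$.

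For $c\in\mathcal C$ choose an exponent $a_c$ of $P_c$ and an exponent $b_c$ of $Q_c$. Since $m_i-m_{i'}=\alpha(i-i')-(\sigma_i-\sigma_{i'})$, all exponents of $P_c$ lie in $a_c+W_1$. Similarly those of $Q_c$ lie in $b_c+Y_1$.

If an integer $z$ belongs to $a_c+W_1$, then $c$ contains a point within $\Delta$ of $\gamma-z+\alpha\Z$. As $|\alpha|\geq\frac14$ and $\Delta\leq1$, this happens for only $O(1)$ intervals $c$. The sets $a_c+W_1$ thus have bounded overlap, and they all lie in an interval of length $O(L)$. The same argument, with $z+\beta\Z$, applies to $b_c+Y_1$. Hence
\begin{align}
|\mathcal C||W_1|=O(L),\qquad|\mathcal C||Y_1|=O(L).\label{eq:pack}
\end{align}

\smallskip
\noindent\textbf{Step 2: aligning the shifts.} Choose a maximal subset $\mathcal C_0\subseteq\mathcal C$ for which the sets $a_c+b_c+W_1+Y_1$ are pairwise disjoint. Put $G=|\mathcal C_0|$ and $\nu=|V_4|$. Disjointness gives $G|W_1+Y_1|=O(L)$. If $w+y=w'+y'$ with $w,w'\in W_1$ and $y,y'\in Y_1$, then $w-w'\in V_2$. So $|W_1||Y_1|\leq\nu|W_1+Y_1|$, and
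\begin{align}
G|W_1||Y_1|=O(\nu L).\label{eq:sumset}
\end{align}
By maximality, for each $c\in\mathcal C$ we can write
\[
a_c+b_c=a_{c_0}+b_{c_0}+w_c+y_c
\]
with $c_0\in\mathcal C_0$, $w_c\in W_2$ and $y_c\in Y_2$. The polynomials $\tilde P_c=\xi^{w_c-a_c}P_c$ and $\tilde Q_c=\xi^{y_c-b_c}Q_c$ have exponents in $W_3$ and $Y_3$, and
\[
P_cQ_c=\xi^{a_{c_0}+b_{c_0}}\tilde P_c\tilde Q_c.
\]
We group the intervals by $c_0$, and split the groups into batches of at most $m=\ceil{|\mathcal C|/G}$ intervals. At most $2G$ batches are needed, and $m\leq\min(2|\mathcal C|/G,\,1/\Delta)$. It remains to compute $\sum_c\tilde P_c\tilde Q_c$ for each batch.

\smallskip
\noindent\textbf{Step 3: a batch is a matrix product.} Choose a maximal $R\subseteq W_3$ for which the sets $r+V_1$ are pairwise disjoint. These sets lie in $W_4$, so $|R|=O(|W_1|/\nu)$, and maximality gives $W_3\subseteq R+V_2$. In the same way $Y_3\subseteq S+V_2$ with $|S|=O(|Y_1|/\nu)$. Assigning each exponent to one translate, we write
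\[
\tilde P_c=\sum_{r\in R}\xi^rP_{rc},\qquad\tilde Q_c=\sum_{s\in S}\xi^sQ_{cs},
\]
where $P_{rc}$ and $Q_{cs}$ have exponents in $V_2$. Then
\[
\sum_c\tilde P_c\tilde Q_c=\sum_{r,s}\xi^{r+s}\sum_cP_{rc}Q_{cs}.
\]
The inner sums are the entries of the product of an $|R|\times m$ matrix and an $m\times|S|$ matrix, padded with zeros if necessary. By \eqref{eq:pack} and \eqref{eq:sumset}, the largest number $E$ of entries in any of the three matrices is $O(L/(G\nu))$.

All entries are Laurent polynomials with exponents in $V_4$. We evaluate the two factors at $\xi=2^0,2^1,\dots,2^{\nu-1}$, multiply, and interpolate. Evaluation is a transposed Vandermonde map with the distinct nodes $2^d$, $d\in V_4$. It is therefore invertible, and both it and its inverse cost $O(\nu\log^2(2\nu))$ \cite{ckl}. There are $O(GE)$ entries in all, so these steps cost $O(L\log^2L)$. Adding the resulting coefficients into $Z_\Delta$ costs $O(GE\nu)=O(L)$.

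We are left with at most $2G\nu$ products of scalar matrices. Let $n$ be the smallest of $|R|$, $m$ and $|S|$, so that $n\leq\min(\sqrt E,1/\Delta)$. Cut into $n\times n$ blocks, one product needs $O(E/n^2)$ block products and so costs $O(En^{\tau-2})$. The total is $O(Ln^{\tau-2})$, which proves \eqref{eq:level}.

\smallskip
\noindent\textbf{Step 4: the number of levels.} For (ii) we keep only the $O(\log L)$ terms of \eqref{eq:levels} with $\Delta>\vartheta$. A pair whose correction is dropped has $0<\sigma'_j-\sigma_i<\vartheta$. It is sent to $m_i+m'_j$, which lies between $\floor\ell$ and $\floor{\ell+\vartheta}$. Together with \eqref{eq:level}, this proves (ii).

For (i) we first make the coefficients rational. Consider the polytope of all $(\alpha',\beta',\gamma')$ such that $\alpha',\beta'$ have the signs of $\alpha,\beta$ and absolute values in $[\frac14,4]$, and such that on the whole grid
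\[
\floor{\ell(i,j)}\leq\alpha'i+\beta'j+\gamma'\leq\floor{\ell(i,j)}+1.
\]
By Cramer's rule, the coordinates of each vertex have a common denominator $O(L^2)$. The barycentre of a maximal affinely independent set of vertices, of which there are at most four, lies in the relative interior and has a common denominator $q=O(L^8)$.

The right-hand inequalities are strict at $(\alpha,\beta,\gamma)$, and hence throughout the relative interior. Replacing $(\alpha,\beta,\gamma)$ by the barycentre therefore leaves $\floor\ell$ unchanged on the grid. All $\sigma_i$ and $\sigma'_j$ are now multiples of $1/q$, so $Z_\Delta=0$ for $\Delta\leq1/q$. Only $O(\log L)$ levels remain, and \eqref{eq:level} gives (i). \hfill$\square$

\end{document}
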